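# Minimax learning rates with observations from weakly dependent stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent of nonparametric least squares regression when the data come from a stationary process whose memory decays like $k^{-\gamma}$. Memory is measured by a scale of transport coefficients that covers $\beta$-mixing, $\tau$-dependence, and (time-reversed) $\mathcal C$-mixing for Hölder observables. No regularity of the design distribution and no independence of the noise is assumed. For every dimension $d$, smoothness $s>0$ and decay exponent $\gamma>0$, we prove an oracle inequality for empirical risk minimization (ERM) and a lower bound for all learning methods, and the two agree up to a logarithmic factor. Above a critical value of $\gamma$ they agree up to a constant and equal the i.i.d. rate. For instance, under $\beta$-mixing with $\gamma\ge1$ the minimax excess risk is $n^{-2s/(2s+d)}+n^{-\gamma/(\gamma+1)}$, up to logarithms. Consequently, the rates obtained by inserting an "effective number of observations" into the i.i.d. bound are suboptimal by a power of $n$.

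## 1 Introduction and Motivation

From $n$ independent observations, an $s$-smooth regression function on $[0,1]^d$ can be learned with excess risk of order $n^{-2s/(2s+d)}$, and no faster [9, 19]. Time series and trajectories of dynamical systems are not independent, and their memory often fades only polynomially. In this paper we ask what the optimal rate is for such data.

The usual approach replaces $n$ by a smaller effective number of observations, obtained from blocking or from a Bernstein-type inequality [17, 23]. For geometrically $\mathcal C$-mixing processes this costs a power of $\log n$ [11]. Under polynomial decay $k^{-\gamma}$ it costs a power of $n$. For $\mathcal C$-mixing with $\gamma>2$, the oracle inequality of [10] uses the effective number $n^{(\gamma-2)/(\gamma+1)}$, and the same device has recently been applied to deep networks [12]. For $\beta$-mixing, [2] works with about $n^{(\gamma-1)/(\gamma+1)}$ blocks. The rates for spectral methods in [4] also lose a power of $n$.

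It is known that additional structure can remove this loss. Examples are an independent design [22], a regular design density together with independence assumptions on the noise [1], martingale noise together with hypercontractivity [24], and a norm equivalence on the hypothesis set [25]. Moreover, [5] shows that empirical processes indexed by very large classes can retain their i.i.d. size under slow $\beta$-mixing. On the other hand, [18] shows that the mixing time is an unavoidable factor in linear regression with Markovian noise. To our knowledge, the minimax rate under a polynomial decay condition alone has remained open, both for $\mathcal C$-mixing and for $\beta$-mixing processes.

In this work we find the minimax exponent for a scale of dependence conditions that contains both cases. Our first contribution is an oracle inequality for ERM. Its proof couples the conditional law of an observation optimally with the stationary law, and sorts the transported mass by how far it moves and how concentrated it is. Each part then has its own effective number of observations and its own entropy. The telescoping over conditional expectations goes back to [16]. The interplay between the height of a function and the mixing rate appears in [8], and localization by a quadratic offset appears in [14].

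Our second contribution is a matching lower bound. It uses hidden Markov chains that are refreshed rarely, as in [18], and shows that the largest term in the upper bound is attained by some process.

Section 2 describes the learning problem. Section 3 introduces the dependence coefficients, a Bernstein-type inequality, and the exponent that governs the rates. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. The longer proofs are collected in the Appendix.

## 2 A Primer in Least Squares Regression

Let $Z:=[0,1]^d\times[-1,1]$, with the metric
$$\varrho(z,z'):=\max\{\|x-x'\|_\infty,\,|y-y'|/2\}\le1 .$$
Let $(Z_i)_{i\in\mathbb Z}$, $Z_i=(X_i,Y_i)$, be a stationary $Z$-valued process with marginal $P$, of which we observe $Z_1,\dots,Z_n$. We write $Qg:=\int g\,dQ$ and denote the empirical measure by $P_n$. The regression function is $f_P(x):=\mathbb E(Y_0\mid X_0=x)$, and the excess least squares risk of $f$ is
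$$\mathcal E(f):=\|f-f_P\|_{L_2(P_X)}^2 .$$
ERM over a set $\mathcal F$ returns any measurably chosen minimizer of $\sum_{i\le n}(Y_i-f(X_i))^2$ in $\mathcal F$.

**Definition 1.** Let $s>0$ and $s_0:=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of all $f:[0,1]^d\to\mathbb R$ whose partial derivatives of order at most $s_0$ are bounded by $1$, and whose partial derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $1$.

We approximate $\mathcal H^s$ by finite sets in the manner of Kolmogorov and Tikhomirov [13]. Let $j\ge0$ and $h=2^{-j}$. For a grid point $g\in h\mathbb Z^d\cap[0,1]^d$, let $c_\alpha(g)$ be $\partial^\alpha f(g)$ rounded down to a multiple of $h^{s-|\alpha|}$. Put
$$\Pi_jf(x):=\sum_g\ \prod_{l=1}^d\Bigl(1-\frac{|x_l-g_l|}h\Bigr)_+\ \sum_{|\alpha|\le s_0}\frac{c_\alpha(g)}{\alpha!}(x-g)^\alpha .$$

**Lemma 1.** *There is a constant $C=C(s,d)$ such that the following holds. For $f\in\mathcal H^s$, the function $\Pi_jf$ is continuous, is a polynomial of degree at most $s_0+d$ on each dyadic cube of side $2^{-j}$, and satisfies $\|\Pi_jf-f\|_\infty\le C2^{-js}$. On a box made of $T$ such cubes, the functions $\Pi_jf$, $f\in\mathcal H^s$, have at most $e^{C(T+j)}$ different restrictions.*

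*Proof.* The products form a partition of unity, so the error bound follows from Taylor's formula. At one grid point there are at most $e^{C(1+j)}$ possible coefficient vectors. By Taylor's formula, this vector determines each $\partial^\alpha f$ at a neighbouring grid point up to $Ch^{s-|\alpha|}$. Hence every further grid point contributes a bounded number of choices. ∎

## 3 Weakly Dependent Processes and a Bernstein-type Inequality

### 3.1 Transport Coefficients

For $a\in[0,1]$ and probability measures $P,Q$ on $Z$, let
$$W_a(P,Q):=\min_\Gamma\int\varrho(z,z')^a\,d\Gamma(z,z'),$$
where $\Gamma$ runs over the couplings of $P$ and $Q$. We use the convention $0^0:=0$, so that $W_0$ is the total variation distance. Let $\mathcal A_i:=\sigma(Z_l:l\le i)$, and let $Q_{k,i}$ be the conditional law of $Z_i$ given $\mathcal A_{i-k}$.

**Definition 2** ([6, 7]). For $q\in[1,\infty]$ and $k\ge0$, put $\tau_{a,q}(k):=\|W_a(P,Q_{k,0})\|_{L_q}$.

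**Assumption 1.** For given $a\in[0,1]$, $q\in[1,\infty]$ and $\gamma,c_0>0$, the process or its time reversal satisfies
$$\tau_{a,q}(k)\le c_0k^{-\gamma},\qquad k\ge1 .$$

From now on, $c$ and $C$ denote positive constants that depend only on $d,s,a,q,\gamma,c_0$.

### 3.2 Instantiation to Common Dependence Conditions

**$\beta$-mixing processes.** The coefficient $\beta(k)$ is the expected total variation distance between the conditional and the unconditional law of the whole future after lag $k$. Hence $\tau_{0,1}(k)\le\beta(k)$.

**$\tau$-dependent processes.** The coefficient of Dedecker and Prieur [7] for one future observation is $\tau_{1,1}$.

**$\mathcal C$-mixing processes.** Let $a>0$, and let $\|\psi\|_{\mathcal C}$ be the sum of $\|\psi\|_\infty$ and the $a$-Hölder constant of $\psi$. By $L_1$–$L_\infty$ duality, the $\mathcal C$-mixing coefficient of [11, 15] is
$$\phi_{\mathcal C}(k)=\sup_{\|\psi\|_{\mathcal C}\le1}\|Q_{k,0}\psi-P\psi\|_{L_\infty}.$$
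The unit ball is separable in the supremum norm, so Kantorovich–Rubinstein duality gives $\phi_{\mathcal C}\le\tau_{a,\infty}\le2\phi_{\mathcal C}$. The time-reversed version is the one satisfied by expanding dynamical systems [11].

**Linear processes.** Let $U_i=\sum_{l\ge0}b_l\xi_{i-l}$ with i.i.d. $\xi_i\in[0,1]$, where $b_l\ge0$, $\sum_lb_l\le1$ and $b_l=O(l^{-\gamma-1})$. Put $X_i=(U_{i-d},\dots,U_{i-1})$ and $Y_i=U_i$. Resampling $(\xi_i)_{i\le0}$ moves $Z_k$ by $O(k^{-\gamma})$. Thus Assumption 1 holds with $a=1$ and $q=\infty$, even for discrete innovations.

### 3.3 A Bernstein-type Inequality for Random Measures

The following inequality is a consequence of the self-normalized martingale method [3]. It will be applied to pieces of optimal couplings.

**Lemma 2.** *Let $(\mathcal G_i)_{i\in\mathbb Z}$ be a filtration, and let $\Gamma_i$ be $\mathcal G_i$-measurable random measures on $Z\times Z$ of total mass at most $b$. For an integer $k\ge1$, put*
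$$\widehat\Gamma:=\frac1n\sum_{i=1}^n\Gamma_i,\qquad \widetilde\Gamma:=\frac1n\sum_{i=1}^n\mathbb E(\Gamma_i\mid\mathcal G_{i-k}).$$
*Then, for every finite set $\mathcal W$ of bounded measurable functions and every $\lambda>0$,*
$$\mathbb E\max_{w\in\mathcal W}\Bigl(|\widehat\Gamma w-\widetilde\Gamma w|-\lambda(\widehat\Gamma+\widetilde\Gamma)w^2\Bigr)_+\le\frac{2kb\log(2|\mathcal W|+1)}{\lambda n}.$$

Here $n/(kb)$ plays the role of the number of observations. A long lag $k$ is therefore harmless for a piece whose mass $b$ is small.

### 3.4 From Observations to Bursts

The rate is governed by the following optimization problem.

**Definition 3.** Let $\varepsilon\in(0,1)$. A tuple $(h,r,\delta,u,m)\in(0,1]^5$ is *$\varepsilon$-admissible* if
$$\varepsilon\le\delta\le h^{s-1}(h\wedge r),\qquad \frac{\varepsilon^2}{\delta}\le u\le\frac{\varepsilon^2}{\delta^2},\qquad m\le(h\vee r)^d .$$
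For any tuple we write
$$G:=mh^{-d}u\delta^2\varepsilon^{-4},\qquad\theta:=r^au^{1/q}(m\vee u)^{1-1/q}.$$
The exponent $\Lambda=\Lambda(\gamma)$ is defined by
$$\sup_{\varepsilon\text{-admissible tuples}}G\,\theta^{-1/\gamma}=\varepsilon^{-\Lambda}.\tag{1}$$

Raising $\varepsilon$ and all five entries to a common power shows that $\Lambda$ does not depend on $\varepsilon$. It is finite, because $h$, $r$ and $u$ are bounded below by powers of $\varepsilon$. After taking logarithms, (1) becomes a linear program in each of the two cases $r\le h$ and $r\ge h$.

The tuple $(\varepsilon^{1/s},1,\varepsilon,1,1)$ shows that $\Lambda\ge2+d/s$, which is the i.i.d. value. Since $\theta\le1$, the exponent is nonincreasing in $\gamma$. We put
$$\gamma_*:=\inf\{\gamma>0:\Lambda(\gamma)=2+d/s\}.$$

To interpret (1), think of a regression function with $h^{-d}$ unknown bumps that take values $\pm\delta$ on the design. Information about them arrives only in *bursts*, during which a mass $m$ is displaced by a distance $r$ onto one bump. On average, a mass $u$ is displaced at any time. The transport coefficient is then about $\theta$, so a burst may last $\theta^{-1/\gamma}$ steps. About $G$ such periods are needed to learn the bumps.

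In the main cases the exponent has a closed form.

**Proposition 1.**

*(i) If $\gamma\ge1$, then*
$$\Lambda=2+\max\Bigl\{\frac ds,\frac\omega\gamma\Bigr\},\qquad\text{where}\quad\omega:=\max\Bigl\{a,\ \frac as,\ \frac{2(d+a)}{2s+d},\ \frac2q\Bigr\}.$$
*In particular, $\gamma_*\le\max\{1,\omega s/d\}<\infty$.*

*(ii) If $q=1$, then for all $\gamma>0$,*
$$\Lambda=\max\Bigl\{2+p,\ 1+\frac1\gamma+p,\ 2+\frac2\gamma\Bigr\},\qquad\text{where}\quad p:=\max\Bigl\{\frac ds,\frac a\gamma,\frac a{s\gamma}\Bigr\}.$$

## 4 An Oracle Inequality and a Matching Lower Bound

We first present the upper bound. It does not require $f_P$ to be smooth.

**Theorem 1.** *Let Assumption 1 hold, let $n\ge2$, and put $\varepsilon:=n^{-1/\Lambda}$. Let $J$ be the largest integer with $2^{-Js}\ge\varepsilon$, and let $\hat f$ be ERM over the finite set $\Pi_J\mathcal H^s$.*

*(i) We have*
$$\mathbb E\,\mathcal E(\hat f)\le4\inf_{f\in\mathcal H^s}\mathcal E(f)+C(\log n)^9\,n^{-2/\Lambda}.\tag{2}$$

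*(ii) If $\gamma>\gamma_*$, then the last term in (2) can be replaced by $Cn^{-2s/(2s+d)}$.*

*(iii) If $s\ge a+d/2$, then (2) also holds for ERM over $\mathcal H^s$ itself.*

Let $\mathfrak R_n:=\inf_{\hat f}\sup\mathbb E\,\mathcal E(\hat f)$ be the minimax risk. The infimum runs over all learning methods, and the supremum over all processes that satisfy Assumption 1 and $f_P\in\mathcal H^s$.

**Theorem 2.** *For all $n\ge2$ we have $\mathfrak R_n\ge c\,n^{-2/\Lambda}$. The bound already holds over reversible hidden Markov processes with finitely many states. If $a=0$ and $q=1$, it holds over such processes with $\beta(k)\le c_0k^{-\gamma}$.*

Together, the theorems give
$$c\,n^{-2/\Lambda}\le\mathfrak R_n\le C(\log n)^9n^{-2/\Lambda}$$
for all values of the parameters, and $\mathfrak R_n\asymp n^{-2s/(2s+d)}$ for $\gamma>\gamma_*$.

Up to logarithms, $n$ dependent observations are thus worth $n^{(2+d/s)/\Lambda}$ independent ones. This number depends on $s$, so no effective number of observations computed from the dependence coefficients alone yields the optimal rates. Note also that the method in Theorem 1(iii) has no tuning parameter. For $s\ge1+d/2$ it attains the optimal exponent for all $a$, $q$ and $\gamma$ simultaneously.

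## 5 Applications to Various Processes

Table 1 lists some consequences of Proposition 1. For $\gamma\ge1$, dependence adds one term to the i.i.d. rate.

*Table 1: Minimax excess risk for $\gamma\ge1$, up to logarithms.*

| dependence | smoothness | term added to $n^{-2s/(2s+d)}$ |
|---|---|---|
| $\beta$-mixing | $s>0$ | $n^{-\gamma/(\gamma+1)}$ |
| $\tau$-dependence | $s\ge1/2$ | $n^{-\gamma/(\gamma+1)}$ |
| Lipschitz $\mathcal C$-mixing | $1/2\le s\le1+d/2$ | $n^{-\gamma(2s+d)/(\gamma(2s+d)+d+1)}$ |
| Lipschitz $\mathcal C$-mixing | $s\ge1+d/2$ | $n^{-2\gamma/(2\gamma+1)}$ |

**Example 1 (Polynomial $\beta$-mixing).** For every $\gamma>0$, the minimax risk under $\beta(k)\le c_0k^{-\gamma}$ is, up to logarithms,
$$n^{-\frac{2s}{2s+d}}+n^{-\frac{2s\gamma}{s\gamma+s+d\gamma}}+n^{-\frac\gamma{\gamma+1}}.$$
Hence the i.i.d. exponent is attainable if and only if $\gamma\ge\max\{1,2s/d\}$. In particular, summable mixing coefficients do not suffice when $s>d/2$.

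**Example 2 (Polynomial $\mathcal C$-mixing).** Take Lipschitz observables and $d=s=1$. Then $\gamma_*=4/3$. For $\gamma=3$, inserting the effective number $n^{(\gamma-2)/(\gamma+1)}$ into the i.i.d. rate gives $n^{-1/6}$, whereas the minimax rate is $n^{-2/3}$.

**Example 3 (Long memory).** Take Lipschitz $\mathcal C$-mixing with $s=1$ and $d\ge2$. Then $\gamma_*=(d+1)/(2d)<1$, so the i.i.d. rate survives some non-summable decay.

To see this, consider an admissible tuple. We may assume $h\le r$, since otherwise replacing $(h,m)$ by $(r,m(r/h)^d)$ keeps $G$ and does not increase $\theta$. Then $\varepsilon\le\delta\le h$ gives $G\le mu\,\varepsilon^{-2-d}$, and $m\le r^d$ gives $mu\le\theta^{2d/(d+1)}$. Thus $\Lambda=2+d$ for $\gamma\ge(d+1)/(2d)$. Conversely, the tuple $(\varepsilon,\varepsilon^{1/d},\varepsilon,\varepsilon,\varepsilon)$ gives $\Lambda\ge d+(d+1)/(d\gamma)$.

**Example 4 (Geometric decay).** If $\tau_{a,q}(k)\le c_1\exp(-c_2k^{c_3})$ with positive constants, then Assumption 1 holds for every $\gamma$. Theorem 1(ii) gives the rate $n^{-2s/(2s+d)}$ with no logarithmic factor. This covers geometrically $\beta$-mixing processes, and geometrically (time-reversed) $\mathcal C$-mixing processes with Hölder observables.

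## 6 Conclusions

We identified the minimax exponent of Hölder regression for a scale of weak dependence conditions and showed that ERM attains it. Above the critical decay exponent $\gamma_*$, dependence costs only a constant factor. For $\gamma\le\gamma_*$, our bounds differ by a factor $(\log n)^9$, which we have not optimized.

The rates are worst-case over design distributions, and our lower bounds use discrete designs, so regular designs may allow faster rates. We have not treated $\alpha$-mixing, nor a data-driven choice of $J$ when $s<a+d/2$.

## Appendix

### Proof of Lemma 2

Fix $w$ and write $\mathbb E_i:=\mathbb E(\cdot\mid\mathcal G_{i-k})$, $U_i:=\Gamma_iw$ and $D_i:=U_i-\mathbb E_iU_i$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$, so for $t>0$,
$$\mathbb E_i\exp\Bigl(tD_i-\tfrac{t^2}2\bigl(D_i^2+\mathbb E_iD_i^2\bigr)\Bigr)\le1 .$$
By the Cauchy–Schwarz inequality, $U_i^2\le b\,\Gamma_iw^2$. Hence
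$$\tfrac12\bigl(D_i^2+\mathbb E_iD_i^2\bigr)\le U_i^2+\tfrac32\mathbb E_iU_i^2\le2b\,(\Gamma_i+\mathbb E_i\Gamma_i)w^2 .$$
Take $t:=\lambda/(2b)$, and let $I\subset\{1,\dots,n\}$ be a residue class modulo $k$. Successive conditioning gives
$$\mathbb E\exp\Bigl(t\sum_{i\in I}\bigl(D_i-\lambda(\Gamma_i+\mathbb E_i\Gamma_i)w^2\bigr)\Bigr)\le1 .$$
By Jensen's inequality, the expected maximum of this sum over $w\in\mathcal W\cup(-\mathcal W)\cup\{0\}$ is at most $t^{-1}\log(2|\mathcal W|+1)$. Adding the $k$ classes and dividing by $n$ proves the assertion. ∎

### Proof of Theorem 1

We first outline the argument. We telescope $P_n-P$ over dyadic lags and represent each difference through optimal couplings. These are split according to the distance moved, the approximation level, and the mass moved out of a cube. Lemma 2 controls each part, and (1) shows that each part contributes about $\varepsilon^2$. The resulting bound contains empirical second moments, which we remove by applying the same bound to squared functions.

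The empirical risk does not depend on the order of the sample, so we may assume that the process itself satisfies the bound in Assumption 1. For part (iii), we redefine $J$ as the smallest integer with $2^{-Js}\le\varepsilon^2$. Put $L:=\log n$, so that $J\le CL$ in all cases.

**Chains.** Fix $f_0\in\mathcal H^s$. For $f\in\mathcal H^s$ and $0\le j\le J$, let
$$v_{f,j}(x,y):=(y-\Pi_jf(x))^2-(y-\Pi_jf_0(x))^2 .$$
A *chain* $(v_j)_{j=0}^J$ is one of the finitely many sequences $(v_{f,j})_j$ or $(v_{f,j}^2)_j$. We set $v_{-1}:=0$ and $\Delta v(z,z'):=v(z')-v(z)$.

By Lemma 1, the function $v_j-v_{j-1}$ is continuous and bounded by $C2^{-js}$. It is a polynomial of bounded degree on $A\times[-1,1]$ for every dyadic cube $A$ of side $2^{-j}$. By rescaling and the equivalence of norms on polynomials, its Lipschitz constant is at most $C2^{j}2^{-js}$. Thus
$$|\Delta v_j-\Delta v_{j-1}|\le C_12^{-js}\min\{1,2^j\varrho\},\qquad|\Delta v_J|\le C2^J\varrho .\tag{3}$$

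**Decomposition over the Lags.** Let $K$ be the smallest power of two with $2^JK^{-\gamma}\le\varepsilon^2$. We consider the lags $k\in\{0,1,2,4,\dots,K\}$ and put $\bar k:=k\vee1$, so that the lag following $k$ is $k+\bar k$. Let
$$\overline Q_k:=\frac1n\sum_{i=1}^nQ_{k,i},\qquad V(g):=\max\Bigl\{Pg,\ \max_k\overline Q_kg\Bigr\}.$$
Then $\overline Q_0=P_n$. By (3) and $\varrho\le\varrho^a$,
$$\mathbb E\max_{\text{chains}}|\overline Q_Kv_J-Pv_J|\le C2^J\tau_{a,q}(K)\le C\varepsilon^2 .\tag{4}$$

Fix a lag $k<K$. Let $\Gamma_i$ be a $W_a$-optimal coupling of $P$ and $Q_{k,i}$, chosen as a fixed measurable function of $Q_{k,i}$. Such a choice exists for continuous costs on compact metric spaces [21, Corollary 5.22]. For $a=0$ we take the usual maximal coupling.

We use the notation of Lemma 2 with $\mathcal G_i:=\mathcal A_{i-k}$ and lag $\bar k$. Then $\widehat\Gamma$ couples $P$ with $\overline Q_k$, and $\widetilde\Gamma$ couples $P$ with $\overline Q_{k+\bar k}$. Therefore
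$$\overline Q_kv_J-\overline Q_{k+\bar k}v_J=(\widehat\Gamma-\widetilde\Gamma)\Delta v_J .\tag{5}$$

**Decomposition over Distances and Levels.** Put $\nu:=2^{-Jd}\varepsilon^3$. For each power of two $r\in[\nu,1]$, let $E_r:=\{r/2<\varrho\le r\}$. Outside these sets we have $|\Delta v_J|\le C\varepsilon^3$ by (3).

Fix $r$ and define
$$\delta_j:=2^{-js}\min\{1,2^jr\},\qquad\kappa_j:=C_1\sum_{j<l\le J}\delta_l .$$
On $E_r$, put
$$g_j:=\operatorname{sign}(\Delta v_j)\,(|\Delta v_j|-\kappa_j)_+,\qquad w_j:=g_j-g_{j-1}.$$
Then $g_{-1}=0$ and $g_J=\Delta v_J$. By (3) we have $|\Delta v_J-\Delta v_j|\le\kappa_j$, and hence $|g_j|\le|\Delta v_J|$. Soft thresholding is $1$-Lipschitz both in its argument and in the threshold. So on $E_r$,
$$\Delta v_J=\sum_{j=0}^Jw_j,\qquad|w_j|\le2C_1\delta_j,\qquad|w_j|\le2|\Delta v_J| .\tag{6}$$

**Decomposition over the Masses.** Fix also $j$, and write $h:=2^{-j}$ and $\delta:=\delta_j=h^{s-1}(h\wedge r)$. Partition $[0,1]^d$ into dyadic cubes $A$ of side $h\vee r$, and let $E_{r,A}:=\{(z,z')\in E_r:x\in A\}$. For each power of two $m\in[\nu,1]$, put
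$$\Gamma_i^{A,m}:=\mathbf 1\{m/2<\Gamma_i(E_{r,A})\le m\}\ \Gamma_i|_{E_{r,A}} .$$
We call $t=(k,r,j,m)$ a *type* and set $\Gamma_i^t:=\sum_A\Gamma_i^{A,m}$. There are at most $CL^4$ types. For fixed $k$, $r$ and $j$, the part of $\Gamma_i|_{E_r}$ not covered by any $m$ has mass at most $2^{Jd}\nu=\varepsilon^3$.

Define the error of a type by
$$e_t(\lambda):=\mathbb E\max_{\text{chains}}\Bigl(|\widehat\Gamma^tw_j-\widetilde\Gamma^tw_j|-\lambda(\widehat\Gamma^t+\widetilde\Gamma^t)w_j^2\Bigr)_+ .$$
By (6) and the form of the marginals of $\widehat\Gamma$ and $\widetilde\Gamma$,
$$(\widehat\Gamma^t+\widetilde\Gamma^t)w_j^2\le4(\widehat\Gamma+\widetilde\Gamma)(\Delta v_J)^2\le32\,V(v_J^2).$$

Let $\eta\in(0,1]$ be a constant to be fixed at the end, and let $\lambda_t>0$ satisfy $\sum_t\lambda_t\le\eta/32$. We add (5) over the lags and use (4) and (6). The uncovered distances and masses contribute at most $CL^3\varepsilon^3\le C\varepsilon^2$. We obtain a random variable $\Xi\ge0$ such that, for all chains and all lags $k$,
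$$|\overline Q_kv_J-Pv_J|\le\eta V(v_J^2)+\Xi,\qquad\mathbb E\,\Xi\le C\varepsilon^2+\sum_te_t(\lambda_t).\tag{7}$$

**A First Estimate for One Type.** Since the first marginal of $\Gamma_i$ is $P$, the mass of $\Gamma_i^{A,m}$ is at most $b_A:=m\wedge P_X(A)$. With $\tilde m:=m\wedge(h\vee r)^d$, we have
$$\sum_Ab_A\le\tilde m\,(h\vee r)^{-d}.$$

Let $T:=((h\vee r)/h)^d$. For $(z,z')\in E_{r,A}$, both $x$ and $x'$ lie in a box made of at most $3^dT$ dyadic cubes of side $h$. For each of the two kinds of chain, the restriction of $w_j$ to $E_{r,A}$ is determined by the restrictions of $\Pi_jf$ and, if $j\ge1$, of $\Pi_{j-1}f$ to this box. By Lemma 1, the logarithm of the number of such restrictions is at most $C(T+j)$. This is at most $CT\log(2/r)$, because $j\le T+\log_2(1/r)$.

Applying Lemma 2 to each cube and summing gives, for all $\lambda>0$,
$$e_t(\lambda)\le C\log(2/r)\,\frac{\bar k\,\tilde mh^{-d}}{\lambda n}.\tag{8}$$

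**Using the Decay of the Coefficients.** Let $S$ be the total mass of $\Gamma_1^t$, and put $u:=\mathbb ES\le1$. If $u=0$, then $e_t=0$, so assume $u>0$. Either $S=0$ or $S>m/2$. Together with $\|S\|_{L_q}\ge u$, this gives
$$\|S\|_{L_q}\ge\tfrac12u^{1/q}(m\vee u)^{1-1/q}.$$
On the other hand, optimality of the coupling yields $(r/2)^aS\le W_a(P,Q_{k,1})$. Since $\tau_{a,q}(0)\le1$, we conclude that
$$r^au^{1/q}(m\vee u)^{1-1/q}\le4\tau_{a,q}(k)\le C\bar k^{-\gamma}.\tag{9}$$

**A Second Estimate for One Type.** Let $0<\gamma'\le\gamma$ and $0<\varepsilon'\le\varepsilon$ satisfy
$$(\varepsilon')^{-\Lambda(\gamma')}\le n\,\bar k^{\gamma/\gamma'-1}.\tag{10}$$
We claim that, for all $\lambda\in(0,1]$,
$$e_t(\lambda)\le C\log(2/r)\,\varepsilon'^2/\lambda ,\tag{11}$$
where $C$ may also depend on $\gamma'$.

By (6) we always have $e_t(\lambda)\le Cu\delta$, so we may assume $u\delta\ge\varepsilon'^2$. Put $\tilde u:=u\wedge(\varepsilon'/\delta)^2$. Since $\delta\le1$, we still have $\tilde u\delta\ge\varepsilon'^2$. Let $G$ and $\theta$ belong to the tuple $(h,r,\delta,\tilde u,\tilde m)$ at accuracy $\varepsilon'$. We show that
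$$G\theta^{-1/\gamma'}\le(\varepsilon')^{-\Lambda(\gamma')}\tag{12}$$
by distinguishing three cases.

1. Suppose $\delta\ge\varepsilon'$. Then the tuple is $\varepsilon'$-admissible, and (12) follows from (1).

2. Suppose $\delta<\varepsilon'\le h^s$. Then $r<h$. With $\xi:=\varepsilon'/\delta$ we have $\xi r\le h$, and the tuple $(h,\xi r,\varepsilon',\tilde u/\xi,\tilde m/\xi)$ is $\varepsilon'$-admissible. It has the same $G$, while $\theta$ is multiplied by $\xi^{a-1}\le1$.

3. Suppose $h^s<\varepsilon'$. This occurs only in part (iii). With $\xi:=\varepsilon'^{1/s}/h$, pass to the tuple
$$(\xi h,\ 1\wedge\xi r,\ \xi^s\delta,\ \xi^{-a}\tilde u,\ \xi^{-a}\tilde m).$$
Then $\theta$ does not increase, and $G$ is multiplied by $\xi^{2s-d-2a}\ge1$. The relations $\delta=h^{s-1}(h\wedge r)$, $\varepsilon'^2/\delta\le\tilde u\le1$ and $\tilde m\le(h\vee r)^d$ persist. The new tuple has $\delta\le h^s=\varepsilon'$, so it falls under case 1 or case 2.

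By (9) we have $\theta\le C\bar k^{-\gamma}$. Hence (12) and (10) give $\bar kG\le Cn$. Inserting this into (8), we obtain for every $\lambda'>0$
$$e_t(\lambda')\le C\log(2/r)\,\frac{\varepsilon'^4}{\lambda'\tilde u\delta^2}.$$
If $\tilde u\delta^2=\varepsilon'^2$, then the choice $\lambda'=\lambda$ proves (11). Otherwise $\tilde u=u$. In this case we use $e_t(\lambda)\le e_t(\lambda')+C\lambda'u\delta^2$, which follows from (6). The choice $\lambda':=\varepsilon'^2/(u\delta^2)$ again proves (11).

**Summing the Errors.** For parts (i) and (iii), take $\gamma'=\gamma$ and $\varepsilon'=\varepsilon$, so that (10) holds with equality. Choose $\lambda_t:=c\eta L^{-4}$ for all types. Since $\log(2/r)\le CL$, inequalities (7) and (11) give
$$\mathbb E\,\Xi\le C\eta^{-1}L^9\varepsilon^2 .\tag{13}$$

**Removing the Logarithms.** For part (ii), put $\gamma':=(\gamma+\gamma_*)/2$. Then $\Lambda(\gamma')=\Lambda=2+d/s$, and therefore $2^{Jd}\le n\varepsilon^2$. For a type $t$, define
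$$y_t:=\frac{2^{J-j}}{rm}\ge1,\qquad x_t:=\bar k\,y_t .$$
The number $2^{(j-J)d}\tilde m$ is bounded by each of $2^{j-J}$, $m$ and $2^{-J}\vee r$. The last of these is at most $Cr^{1/(d+3s)}$, because $r\ge\nu\ge c2^{-J(d+3s)}$. Taking the geometric mean of the three bounds gives
$$\tilde mh^{-d}/n\le2^{(j-J)d}\tilde m\,\varepsilon^2\le Cy_t^{-2\rho}\varepsilon^2,\qquad\rho:=\frac1{6(d+3s)} .$$

If $\bar k\le y_t^\rho$, then $x_t\le y_t^2$, and (8) yields
$$e_t(\lambda)\le C\log(2x_t)\,x_t^{-\rho/2}\varepsilon^2/\lambda .$$
If $\bar k>y_t^\rho$, then $x_t\le\bar k^{1+1/\rho}$. Here we apply (11) with $\varepsilon':=\varepsilon\,\bar k^{-(\gamma/\gamma'-1)/\Lambda}$, which satisfies (10). Both cases give
$$e_t(\lambda)\le Cx_t^{-2\vartheta}\varepsilon^2/\lambda,\qquad\lambda\in(0,1],$$
for a constant $\vartheta>0$. The sum $\sum_tx_t^{-\vartheta}$ is at most twice a product of four convergent geometric series. We may therefore choose $\lambda_t:=c\eta x_t^{-\vartheta}$ in (7), and obtain
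$$\mathbb E\,\Xi\le C\eta^{-1}\varepsilon^2 .\tag{14}$$

**Removing the Empirical Second Moments.** Let $v:=v_{f,J}$ for some $f\in\mathcal H^s$. These functions are uniformly bounded, so we can require $\eta\|v\|_\infty^2\le1/2$. Applying (7) to the chain of squares gives
$$V(v^2)\le Pv^2+\eta V(v^4)+\Xi\le Pv^2+\tfrac12V(v^2)+\Xi .$$
Hence $V(v^2)\le2Pv^2+2\Xi$. Now (7) with $k=0$ shows that, simultaneously for all $f\in\mathcal H^s$,
$$|P_nv-Pv|\le2\eta Pv^2+3\Xi .\tag{15}$$

**Conclusion.** We have
$$Pv=\mathcal E(\Pi_Jf)-\mathcal E(\Pi_Jf_0),\qquad Pv^2\le C_2\bigl(\mathcal E(\Pi_Jf)+\mathcal E(\Pi_Jf_0)\bigr),$$
where the second bound follows from $|v|\le C|\Pi_Jf-\Pi_Jf_0|$. Fix $\eta$ so small that also $2\eta C_2\le1/3$. Then (15) and Lemma 1 give
$$\mathcal E(\Pi_Jf)\le2\mathcal E(\Pi_Jf_0)+\tfrac32(P_nv+3\Xi)\le4\mathcal E(f_0)+C\varepsilon^2+\tfrac32(P_nv+3\Xi).$$

In parts (i) and (ii), choose $f$ with $\Pi_Jf=\hat f$, so that $P_nv\le0$. In part (iii), choose $f=\hat f$. There $\Pi_J$ changes every function in $\mathcal H^s$ by at most $C\varepsilon^2$, so that $P_nv\le C\varepsilon^2$ and $\mathcal E(\hat f)\le\mathcal E(\Pi_J\hat f)+C\varepsilon^2$. Taking expectations, using (13) or (14), and minimizing over $f_0$ completes the proof. ∎

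### Proof of Theorem 2

We turn a nearly optimal tuple in (1) into a family of processes and apply Assouad's method [20].

**Choice of the Parameters.** Let $\varepsilon:=n^{-1/\Lambda}$, and take an $\varepsilon$-admissible tuple with $G\theta^{-1/\gamma}\ge n/2$. Increasing $m$ up to $u\wedge(h\vee r)^d$ increases $G$ and leaves $\theta$ unchanged. Thus we may assume that $m\ge u$ or $m\ge h^d$. In the first case $G\ge(u\delta/\varepsilon^2)^2\ge1$. In the second case $G\ge u\delta^2\varepsilon^{-4}\ge1$.

Now round $h$ and $r$ up, and $m$ down, to powers of two. Afterwards we have
$$\delta\le Ch^{s-1}(h\wedge r),\qquad m\le(h\vee r)^d,\qquad G\ge c,\qquad n\le CG\theta^{-1/\gamma}.\tag{16}$$
Put $N:=h^{-d}$, $\ell:=(h\wedge r)/4$ and $\mu:=\varepsilon^2/\delta^2\in[u,1]$. For a small constant $\kappa\le1/2$, let $b:=\kappa\varepsilon^2/(u\delta)\le\kappa$.

**The Regression Functions.** Divide $[0,1]^d$ into large cubes of side $h\vee r$, and these into small cubes of side $h$. Let $x_1,\dots,x_N$ be the centres of the small cubes, and let $e_1$ be the first unit vector. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ that equals the first coordinate on $[-\frac14,\frac14]^d$. For $\sigma\in\{-1,1\}^N$, put
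$$f_\sigma(x):=\frac{\kappa\delta h}{\ell}\sum_{j=1}^N\sigma_j\,\chi\Bigl(\frac{x-x_j}h\Bigr).$$
By (16) we have $\delta h/\ell\le Ch^s$, so $f_\sigma\in\mathcal H^s$ for small $\kappa$. Moreover, $f_\sigma(x_j\pm\ell e_1)=\pm\kappa\delta\sigma_j$, and $f_\sigma$ vanishes at the origin and at the centres of the large cubes.

**The Processes.** Distribute $1/m$ *channels* evenly among the large cubes. A hidden state $S$ is drawn as follows.

- Choose a number $A\in\{\lfloor u/m\rfloor,\lceil u/m\rceil\}$ with mean $u/m$, and declare a uniformly random set of $A$ channels active.
- Independently for each active channel, choose a uniformly random small cube $j$ inside its large cube, and then a sign $\zeta$ with mean $b\sigma_j$.

Given $S$, an observation with law $P_S$ is generated by drawing a uniform sign $Y$ and then, independently, one of three alternatives.

- With probability $1/2$, pick a channel uniformly. If it is active with labels $(j,\zeta)$, put $X:=x_j+\zeta Y\ell e_1$. Otherwise let $X$ be the centre of its large cube.
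- With probability $(\mu-u)/2$, let $X$ be uniform on the $2N$ points $x_j\pm\ell e_1$.
- With the remaining probability, put $X:=0$.

Let $k_0:=\max\{1,c_1\theta^{-1/\gamma}\}$ for a small constant $c_1$. The stationary hidden chain $(S_i)$ draws a fresh state with probability $1/k_0$ at each step, and otherwise stays where it is. This chain is reversible. Given the chain, the $Z_i$ are independent with laws $P_{S_i}$.

Each channel is active with probability $u$. Therefore
$$P_X(\{x_j\pm\ell e_1\})=\frac\mu{4N},\qquad\mathbb E\bigl(Y\mathbf 1\{X=x_j\pm\ell e_1\}\bigr)=\pm\frac{ub\sigma_j}{4N}.$$
At all other design points, $Y$ is conditionally centred. Since $ub/\mu=\kappa\delta$, the regression function is $f_\sigma$.

**Verifying Assumption 1.** Let $P_\varnothing$ be the law of an observation when no channel is active. Activating a channel moves a mass $m/2$ over a distance of at most $r$. Hence $W_a(P_S,P_\varnothing)\le r^amA$ and, by convexity, $W_a(P,P_\varnothing)\le r^au$. Since $\mathbb E(mA)=u$ and $mA\le2(m\vee u)$, it follows that
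$$\|W_a(P,P_S)\|_{L_q}\le3\theta .$$

Given the hidden states and the observations up to time $0$, the law of $Z_k$ for $k\ge1$ is a mixture of $P_{S_0}$ and $P$, with weight $(1-1/k_0)^k$ on the former. By convexity and Jensen's inequality,
$$\tau_{a,q}(k)\le3\theta(1-1/k_0)^k .\tag{17}$$
The right-hand side vanishes if $k_0=1$. Otherwise it is at most $3c_1^\gamma k_0^{-\gamma}e^{-k/k_0}\le3(c_1\gamma)^\gamma k^{-\gamma}$. This is at most $c_0k^{-\gamma}$ for small $c_1$.

If $a=0$ and $q=1$, we may start from a tuple with $r=m=1$, since this choice preserves admissibility, keeps $\theta=u$, and does not decrease $G$. The hidden chain then has a state of probability $1-u$. Its $\beta$-mixing coefficient is thus at most $2u(1-1/k_0)^k$, and this bounds the coefficient of the observed process. So (17) also holds for $\beta(k)$.

**Bounding the Information.** Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The sample is generated from the refresh times and the fresh states by a mechanism that does not depend on $\sigma$. The refresh times do not depend on $\sigma$ either, and the expected number of states used is at most $1+n/k_0$.

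Each state contains on average $u/(mN)$ signs attached to cube $j$. Each such sign contributes the Kullback–Leibler divergence $b\log\frac{1+b}{1-b}\le3b^2$. By (16), the divergence between the two sample laws is therefore at most
$$\Bigl(1+\frac n{k_0}\Bigr)\frac{3ub^2}{mN}=\Bigl(1+\frac n{k_0}\Bigr)\frac{3\kappa^2}G\le C\kappa^2 .$$
For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$.

Consequently, if $\sigma$ is uniformly distributed, any estimate of $\sigma_j$ is wrong with probability at least $1/4$. Applying this to the sign of $\hat f(x_j+\ell e_1)$, we find for every learning method
$$\max_\sigma\mathbb E\,\mathcal E(\hat f)\ge N\cdot\frac\mu{4N}\cdot\frac{\kappa^2\delta^2}4=\frac{\kappa^2}{16}\,n^{-2/\Lambda}.\qquad∎$$

### Proof of Proposition 1

**Part (i).** For $\gamma\ge1$, the quantity $G\theta^{-1/\gamma}$ is nondecreasing in $u$ and in $m$. We may thus take $u=\varepsilon^2/\delta^2$ and $m=(h\vee r)^d$, which gives
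$$G\theta^{-1/\gamma}=\varepsilon^{-2}\,(1\vee r/h)^d\,\theta^{-1/\gamma}.$$
This is nondecreasing in $\delta$, so we take $\delta=h^{s-1}(h\wedge r)$.

In logarithmic coordinates, the remaining range of $(h,r)$ is the quadrilateral with corners
$$(1,1),\qquad(\varepsilon^{1/s},1),\qquad(\varepsilon^{1/s},\varepsilon^{1/s}),\qquad(1,\varepsilon).$$
The loci $h=r$ and $m=u$ cut it into four triangles with the common vertex $h=r=\varepsilon^{2/(2s+d)}$. The logarithm of the objective is affine on each triangle, so the maximum is attained at one of these five points. There, the exponent of $1/\varepsilon$ exceeds $2$ by
$$\frac2{q\gamma},\qquad\frac ds,\qquad\frac a{s\gamma},\qquad\frac a\gamma,\qquad\frac{2(d+a)}{\gamma(2s+d)},$$
respectively.

**Part (ii).** Here $\theta=r^au$, so $m=(h\vee r)^d$ is optimal. For fixed $\delta$, we maximize $(1\vee r/h)^dr^{-a/\gamma}$ over the same quadrilateral with $\delta$ in place of $\varepsilon$. The maximum is attained at a corner and equals $\delta^{-p}$.

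It remains to maximize $\delta^{2-p}u^{1-1/\gamma}\varepsilon^{-4}$. In logarithmic coordinates, $(\delta,u)$ ranges over the triangle with corners $(\varepsilon,1)$, $(\varepsilon,\varepsilon)$ and $(1,\varepsilon^2)$. These corners give the three stated exponents. ∎
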